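# ON THE LIMITS OF REJECTION SAMPLING FOR INFINITELY DIVISIBLE RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact samplers in use for the Dickman and truncated stable distributions accumulate an unbounded number of random terms. We prove that this is unavoidable in a real number model of computation. The model admits uniform random numbers, real constants, comparisons, arithmetic, exp, ln and analytic functions on compact cubes. It excludes the floor function and periodic functions on unbounded ranges. We consider programs whose only loops are rejection loops, nested to any fixed depth. No such program with finite expected cost samples an infinitely divisible (i.d.) distribution whose Lévy measure is infinite and has bounded support. A second lower bound allows any o-minimal collection of special functions and any set-up table of fixed size: if a Lévy process has all exponential moments, then such a program can sample it at all small times with bounded expected cost only if it has no jumps. In the other direction, the marginals of a driftless subordinator with a completely monotone Lévy density of infinite integral are Gamma mixtures of distributions of Marchenko–Pastur type. This gives a sampler with no loop whenever an explicit potential of the Lévy density can be expressed in the model, as it can for tempered stable subordinators.

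*Keywords:* infinitely divisible; exact sampling; rejection sampling; lower bound; subordinator; o-minimal structure

2020 Mathematics Subject Classification: Primary 60E07; Secondary 65C10, 03C64

## 1. Introduction

An i.d. random variable with an infinite Lévy measure is a sum of infinitely many jumps, yet it can sometimes be generated in a few operations. Kanter's formula [21] does so for positive stable variables, and two rejection loops suffice for their exponentially tilted versions [9]. Devroye [8] asked which distributions have generators with no loop at all. Greaves [17] recently found one for the Gamma family, and Devroye [10] gave one for all log-concave densities with a known mode.

The picture changes when the large jumps are removed. Chi [3] asked which nonnegative i.d. random variables can be sampled exactly from their Lévy densities, and sampled many with upper truncated densities, such as $cx^{-1-\alpha}\mathbf 1\{0<x\le r\}$. His method applies rejection to an infinite series of integrals, so that a single iteration draws a random and unbounded number of increments. The other samplers for such distributions use coupling from the past [4, 11, 16] or a sequence of first passages [6]. All of them contain a loop that carries information from one iteration to the next. It is natural to ask whether a better formula, or a better proposal distribution, could remove that loop.

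In this paper, we show that it cannot be removed. We work with *rejection programs*, in which every loop repeats independent trials until one is accepted. The model is specified in Section 2. It admits the usual elementary functions and the inversion of functions built from them, but not the floor function or trigonometric functions on unbounded ranges. These two are admitted in [8, 17], and our lower bounds do not apply to programs that use them.

The starting point is that the expectation of a bounded function of the output of a rejection program can be estimated, up to logarithmic factors, by a function expressible in the model itself. This is proved in Section 3. Such crude information is enough, because the moment generating function of an i.d. variable with bounded jumps grows doubly exponentially. A logarithmic factor then hides almost nothing about the Lévy measure.

In Section 4, we prove the main result. If a Lévy measure is infinite on $(0,r]$ and vanishes on $(r,\infty)$, then no rejection program with finite expected cost samples the corresponding distribution. No regularity of the Lévy measure is assumed, and the program may be designed for this one distribution. The result covers the truncated stable distributions, the Vervaat perpetuities and the other truncated examples in [3]. Its proof needs an expansion of the functions expressible in the model, which is established in Section 7.

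In Section 5, we allow arbitrary o-minimal special functions and a set-up table of fixed size, and ask for a program that serves all small times of a Lévy process. If the process has positive jumps with a tail lighter than every exponential, this is impossible, even at expected cost polynomial in $1/t$. If these jumps are bounded, the error in total variation is at least a fixed power of $t$. Section 6 shows that exponential tails are the borderline. It gives a loop-free sampler for a class of completely monotone Lévy densities that includes the tempered stable ones.

We know of no earlier lower bounds of this kind for i.d. distributions. Lower bounds for finite-state generators driven by random bits [23] concern a much weaker model. The idea of excluding a function from a structure through its asymptotic expansion is due to van den Dries, Macintyre and Marker [14], who applied it to the logarithmic integral and the Gamma function. Definable approximations of volumes with an additive error appear in [22]. Our task differs from that of [14] in that a sampler need not evaluate any density or distribution function, and the Lévy measure is arbitrary.

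## 2. Preliminaries

### 2.1. Notation

By sampling we mean exact sampling. The Lévy measure of an i.d. variable is denoted by $\nu$; see [26] for background. We use the following consequence of the Lévy–Khintchine formula. If $\nu$ vanishes on $(r,\infty)$, where $r>0$, then
$$\ln \mathrm E e^{\theta X}=O(\theta^2e^{r\theta}),\qquad \theta\to\infty. \tag{2.1}$$
The open upper half-plane is $\mathbb C_+$. For $R\ge1$, put
$$\Omega_R=\{\rho e^{i\phi}:\ \rho>R,\ |\phi|<\pi/2+\rho^{-1/2}\}.$$

### 2.2. Definable functions

A *structure* will always be an o-minimal expansion of the real field with exp, and *definable* allows real constants. We refer to [12] for the theory. Definable functions are Borel, and are stable under composition, inversion, differentiation, suprema and limits. A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family of such sets, the number of components is bounded, and the total length is a definable function of the parameters.

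The basic structure is $\mathbb R_{\mathrm{an},\exp}$. It is generated by exp and the restricted analytic functions, which are the restrictions to a compact cube of functions analytic near that cube. Functions definable from the restricted analytic functions alone are called globally subanalytic. By [13], $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and each function definable in it is given piecewise by finitely many compositions of arithmetic operations, exp, ln and restricted analytic functions. Thus a function is definable in $\mathbb R_{\mathrm{an},\exp}$ exactly when it can be evaluated with a bounded number of these operations and comparisons. Larger structures contain the Gamma function on $(0,\infty)$ together with all Pfaffian functions, such as the error function and the exponential integral [15, 28].

### 2.3. Rejection programs

Fix a structure. A *rejection program* takes an input in some $\mathbb R^n$ and returns a random vector. It is built by finitely many applications of the following rules, in which $S$ and $A$ are definable.

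1. *Step.* On input $x$, draw $U\sim\mathrm{Unif}(0,1)$ and return $S(x,U)$.
2. *Composition.* Run one program, and run a second on its output.
3. *Branching.* Run one program if $x\in A$, and another otherwise.
4. *Rejection.* Run a program independently on the same input until its output lies in $A$. Return that output.

An output may contain a copy of the input, so acceptance tests can depend on everything computed earlier. The *cost* is the number of steps executed, and $\tau(x)\in[1,\infty]$ is its expectation. When $\tau(x)<\infty$, we write $P(x,\cdot)$ for the distribution of the output. A program is *loop-free* if it does not use rule 4.

The standard generators for normal, Gamma, Beta and stable variables are rejection programs over $\mathbb R_{\mathrm{an},\exp}$ (cf. [7]). They may therefore be used as subroutines, with random parameters and under any definable conditioning.

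## 3. An estimate for rejection programs

**Proposition 3.1.** *Fix a rejection program and a definable function $f(p,z)$ with values in $[0,1]$, where $p$ is a vector of parameters. Let $V(p,x)=\int f(p,z)P(x,\mathrm dz)$. There are a constant $C\ge1$ and a definable function $W(T,p,x)$ with values in $[0,1]$ such that, whenever $T\ge e^3$ and $\tau=\tau(x)<\infty$,*
$$V\le L\,(W+\tau/T),\qquad W\le L\,(V+\tau/T),\qquad\text{where } L=(\ln T)^C. \tag{3.1}$$

*Proof.* We use induction on the construction of the program. Since $\ln T\ge3$, constant factors can be absorbed into $L$.

For a step, let $h(u)=f(p,S(x,u))$ and
$$W=\sup_{0<s<1}s\,\big|\{u\in(0,1):h(u)>s\}\big|.$$
This is definable, and $W\le V$ by the Markov inequality. On the other hand,
$$V\le\int_0^1\min(1,W/s)\,\mathrm ds=W\ln(e/W).$$
The right hand side is increasing in $W\in[0,1]$. It is at most $3W\ln T$ if $W\ge T^{-2}$, and at most $3T^{-1}\ln T$ otherwise. This gives (3.1).

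For a composition of programs $P_1$ and $P_2$, we have $\tau=\tau_1+\int\tau_2\,\mathrm dP_1$. Apply the induction hypothesis to $P_2$ and $f$, obtaining $W_2$. Then apply it to $P_1$ and $W_2$, with $T$ among the parameters, obtaining $W$. Integrating the inequalities for $P_2$ against $P_1$ gives (3.1) with $L=L_1L_2$. For branching, define $W$ piecewise.

For rejection, let $P_0$ be the repeated program, $\tau_0$ its expected cost and $Z=P_0(x,A)$. By Wald's identity, $\tau=\tau_0/Z$. Let $W_f$ and $W_A$ be given by the hypothesis for $f\mathbf 1_A$ and $\mathbf 1_A$, with a common $L$. They estimate $ZV$ and $Z$ respectively. Put $W=\min(1,W_f/W_A)$, with $W=1$ if $W_A=0$.

If $\tau/T\ge1/(2L)$, then (3.1) holds with $2L$ in place of $L$, because $V,W\le1$. Otherwise $\tau_0/T<Z/(2L)$, and the hypothesis gives $Z/(2L)\le W_A\le2LZ$. Therefore
$$W\le\frac{2L^2(ZV+\tau_0/T)}{Z}=2L^2(V+\tau/T),\qquad
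V\le\frac{L(W_f+\tau_0/T)}{Z}\le2L^2\frac{W_f}{W_A}+\frac{L\tau}{T}.$$
Together with $V\le1$, these prove (3.1) with $2L^2$ in place of $L$. ∎

In particular,
$$\tau/T\le V/(2L)\quad\Longrightarrow\quad V/(2L)\le W\le 2LV. \tag{3.2}$$

## 4. Upper truncated Lévy measures

### 4.1. Main result

**Theorem 4.1.** *Let $X$ be a real i.d. random variable whose Lévy measure vanishes on $(r,\infty)$, where $0<r<\infty$. Suppose $X$ can be sampled by a rejection program over $\mathbb R_{\mathrm{an},\exp}$ with finite expected cost. Then $\nu((0,r])<\infty$, and $\nu$ has a $C^\infty$ density on $(0,\infty)$ outside a finite set.*

*Remark.* The Gaussian part and the negative jumps of $X$ are arbitrary. If the program has no nested or successive rejection loops other than a single loop started from a fixed input, then almost sure termination already implies finite expected cost.

The proof uses the following result, which is proved in Section 7. Germs are taken as $\theta\to+\infty$.

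**Proposition 4.1.** *There is a field $\mathcal F$ of germs with the following properties.*

*(a) Every germ $D$ that is definable in $\mathbb R_{\mathrm{an},\exp}$ and is $O(e^{C\theta})$ for some $C$ can be written as a finite sum $D=\sum_j e^{a_j\theta}f_j+o(1)$, with $a_j\ge0$ and $f_j\in\mathcal F$.*

*(b) Every nonzero $f\in\mathcal F$ satisfies $\ln|f|=o(\theta)$.*

*(c) If $f\in\mathcal F$ is $O(\theta^N)$, then it extends holomorphically to some $\Omega_R$, where it is $O(|z|^{N+1})$.*

We also need two facts on Laplace transforms. For a compactly supported distribution $\mu$ on $\mathbb R$, in the sense of Schwartz, write $\hat\mu(z)=\langle\mu,e^{zx}\rangle$.

**Lemma 4.1.** *If $\hat\mu(\theta)=O(e^{(a+\varepsilon)\theta})$ as $\theta\to+\infty$ for every $\varepsilon>0$, then $\mu$ is supported in $(-\infty,a]$, and $\hat\mu(\theta)=O(\theta^Ne^{a\theta})$ for some $N$.*

*Proof.* For large $N$, the function $e^{-(a+\varepsilon)z}\hat\mu(z)(1+z)^{-N}$ is of exponential type in the right half-plane. It is bounded on the imaginary axis and on the positive axis. By the Phragmén–Lindelöf principle, it is bounded in both quadrants. Both assertions now follow from the Paley–Wiener–Schwartz theorem [19, Theorem 7.3.1]. ∎

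**Lemma 4.2.** *Let $f\in\mathcal F$ be $O(\theta^N)$ for an integer $N\ge0$. Then, for large $\theta$, $f$ is the Laplace transform of a distribution $k$ supported in $[0,\infty)$. On $(0,\infty)$, $k$ is a $C^\infty$ function of at most exponential growth at infinity.*

*Proof.* Enlarge $R$ so that Proposition 4.1(c) holds on the closure of $\Omega_R$. For $b>R$, set
$$k_0(s)=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}e^{sz}f(z)z^{-N-3}\,\mathrm dz.$$
This function is continuous, vanishes for $s\le0$, and has Laplace transform $f(\theta)\theta^{-N-3}$ for $\theta>b$. Let $k$ be its derivative of order $N+3$.

For $s>0$, the contour can be moved to $\partial\Omega_R$, since the integrand is $O(|z|^{-2})$ in between. On the unbounded parts of $\partial\Omega_R$, we have $\operatorname{Re}z\le-|z|^{1/2}/2$. Hence we may differentiate under the integral any number of times, and $k(s)=O(e^{Rs})$ as $s\to\infty$. ∎

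*Proof of Theorem 4.1.* Let $\kappa(\theta)=\ln\mathrm Ee^{\theta X}$. We first show that $\kappa$ is close to a definable function. Put $B=e^{(r+1)\theta}$. By (2.1), both $\kappa(\theta)$ and $\kappa(\theta+1)$ are $o(B)$, so
$$\mathrm E[e^{\theta X};X>B]\le e^{\kappa(\theta+1)-B}=o(e^{\kappa(\theta)}).$$
It follows that $V=\mathrm E\exp\{\theta(\min(X,B)-B)\}$ satisfies
$$\ln V=\kappa(\theta)-\theta B+o(1).$$
Apply Proposition 3.1 to this expectation with $T=e^{2\theta B}$. Then $\ln L=O(\theta)$, and (3.2) applies for large $\theta$. The definable germ $D=\ln W+\theta B$ therefore satisfies $\kappa=D+O(\theta)$.

By Proposition 4.1, there are $a_1>\dots>a_n>0$ and $f_1,\dots,f_n\in\mathcal F$, where $n\ge0$, such that
$$\kappa(\theta)=\sum_{j=1}^ne^{a_j\theta}f_j(\theta)+O(e^{\varepsilon\theta})\quad\text{for every }\varepsilon>0.$$
Fix $\delta>0$, with $2\delta<a_n$ if $n\ge1$. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes on $(-\infty,\delta/2]$ and equals 1 on $[\delta,\infty)$. Applying (2.1) to the Lévy measure $(1-\chi)\nu$ gives
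$$\widehat{\chi\nu}(\theta)=\sum_{j=1}^ne^{a_j\theta}f_j(\theta)+O(e^{2\delta\theta}). \tag{4.1}$$

We show by induction that every $f_j$ is polynomially bounded. Let $1\le j\le n+1$, and suppose this holds for $f_1,\dots,f_{j-1}$. Let $k_i$ be given by Lemma 4.2 for $f_i$, and put $g_i(x)=k_i(a_i-x)$. The distribution $g_i$ is supported in $(-\infty,a_i]$, is smooth on $(-\infty,a_i)$, and has transform $e^{a_i\theta}f_i(\theta)$. Since $\delta<a_i$, the transform of $(1-\chi)g_i$ is $O(e^{\delta\theta})$. By (4.1), the compactly supported distribution $\mu_j=\chi(\nu-\sum_{i<j}g_i)$ satisfies
$$\hat\mu_j(\theta)=\sum_{i\ge j}e^{a_i\theta}f_i(\theta)+O(e^{2\delta\theta}). \tag{4.2}$$
If $j\le n$, then Proposition 4.1(b) and Lemma 4.1 give $\hat\mu_j(\theta)=O(\theta^Ne^{a_j\theta})$ for some $N$. By (4.2), $f_j=O(\theta^N)$. This completes the induction.

For $j=n+1$, Lemma 4.1 shows that $\mu_{n+1}$ vanishes on $(2\delta,\infty)$. The $g_i$ do not depend on $\delta$, so
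$$\nu=g_1+\dots+g_n\quad\text{on }(0,\infty).$$
The right hand side is a smooth function on $\mathbb R\setminus\{a_1,\dots,a_n\}$. In particular, it is bounded near 0. As $\nu$ is finite away from 0, we get $\nu((0,r])<\infty$. ∎

### 4.2. Consequences

**Corollary 4.1.** *No rejection program over $\mathbb R_{\mathrm{an},\exp}$ with finite expected cost samples an i.d. random vector whose Lévy measure is infinite and has bounded support.*

*Proof.* Some coordinate, or its negative, has a Lévy measure that is infinite on $(0,\infty)$ and has bounded support. Apply Theorem 4.1. ∎

The corollary applies to each of the Lévy densities
$$cx^{-1-\alpha},\qquad cx^{-1},\qquad \frac{ce^{-x}(1-x^a)}{x\ln(1/x)},\qquad 0<x\le r,$$
that are sampled in [3]. Thus no choice of proposal within the model bounds the work in one iteration of those samplers.

There is a further consequence. Chi proved that a strictly positive i.d. variable with a known Lévy density can be sampled once its distribution conditional on $X\le r$ can be [3, Proposition 4.2]. For the truncated stable variable, that conditional distribution is a conditioned stable distribution, which is sampled by Kanter's formula and one rejection loop. Hence his reduction cannot be carried out by rejection programs of finite expected cost.

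## 5. Lévy processes and arbitrary special functions

### 5.1. Main result

In this section the structure is arbitrary. The input $c\in\mathbb R^p$ of the program may depend on the time $t$ in any way, so it can be a table produced by a set-up of unlimited cost.

**Theorem 5.1.** *Let $(X_t)$ be a real Lévy process such that*
$$\nu((0,\infty))>0,\qquad\int_{(1,\infty)}e^{\theta x}\nu(\mathrm dx)<\infty\quad\text{for all }\theta>0.$$
*Fix a rejection program over any structure, with input $c\in\mathbb R^p$ and real output, and fix $k\ge1$.*

*(a) There are arbitrarily small $t>0$ for which no input with $\tau(c)\le t^{-k}$ yields the distribution of $X_t$.*

*(b) Suppose $\nu$ vanishes on $(r,\infty)$ for some $r<\infty$. Then there is $k'$ such that, for all small $t$ and all $c$ with $\tau(c)\le t^{-k}$, the total variation distance between $P(c,\cdot)$ and the distribution of $X_t$ is at least $t^{k'}$.*

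*Proof.* The idea is that, after a strong exponential tilt, $X_t$ is close to a multiple of a Poisson variable, and so has more separated peaks than the program can produce.

Apply Proposition 3.1 to
$$f(z)=e^{\theta(z-B)}\mathbf 1\{|z-x|\le h,\ z\le B\},$$
with parameters $\theta>0$, $B$, $h$ and $x$. Choose $N\ge2$ such that the set $\{x:W>\lambda\}$ has fewer than $N$ components, for all values of $\lambda$, $T$, $\theta$, $B$, $h$ and $c$. Put $\delta=1/(10N+5)$.

*Choice of the tilt.* Take $a\in(0,1)$ with $\nu((2a,\infty))>0$, and let
$$M(\theta)=\int_{(a,\infty)}e^{\theta x}\nu(\mathrm dx),\qquad m(\theta)=\frac{M'(\theta)}{M(\theta)},\qquad s(\theta)=\sqrt{\theta/m(\theta)}.$$
The function $m$ is continuous, nondecreasing and at least $a$. There are arbitrarily large $\theta_0$ with
$$m(\theta_0+2s(\theta_0))\le(1+\delta)m(\theta_0). \tag{5.1}$$
Otherwise, starting from a large $\theta_1$, put $\theta_{n+1}=\theta_n+2s(\theta_n)$. Then $m(\theta_n)$ grows geometrically, while $\sqrt{\theta_{n+1}}\le\sqrt{\theta_n}+m(\theta_n)^{-1/2}$ shows that $\theta_n$ is bounded. This is impossible.

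For $\theta_0$ satisfying (5.1), abbreviate $m=m(\theta_0)$ and $s=s(\theta_0)$, and set
$$\theta=\theta_0+s,\qquad\Lambda=ms=\sqrt{\theta_0m},\qquad t=1/M(\theta),\qquad B=(N+1)m,\qquad h=m/5.$$
All limits below are as $\theta_0\to\infty$ along such values. We have $\Lambda\to\infty$ and $t=O(e^{-2a\theta})$. Also $\theta m=\Lambda^2+\Lambda$, and
$$\ln(1/t)\le\ln M(0)+(1+\delta)\theta m=O(\Lambda^2).$$

*The tilted distribution.* Write $X_t=J+R$, where $J$ is the sum of the jumps larger than $a$. Let $\mathrm P_\theta$ be the probability with density proportional to $e^{\theta X_t}$. Under it, $J$ and $R$ are independent. Moreover, $J$ is the sum of a Poisson(1) number of independent copies of a variable $Y$ with $\mathrm E_\theta e^{uY}=M(\theta+u)/M(\theta)$. By (5.1),
$$\mathrm E_\theta e^{sY}\le e^{(1+\delta)\Lambda},\qquad \mathrm E_\theta e^{-sY}\le e^{-\Lambda}.$$
Hence $\mathrm P_\theta\{|Y-m|>2\delta m\}\le2e^{-\delta\Lambda}$.

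By (2.1) and $s=O(\sqrt\theta)$, uniformly for $|u-\theta|\le s$,
$$\ln\mathrm Ee^{uR}=O(tu^2e^{au})\to0.$$
Consequently $\mathrm P_\theta\{|R|>\delta m\}\le3e^{-\delta\Lambda}$ for large $\theta_0$, and $\mathrm Ee^{\theta X_t}\to e$.

Thus, outside an event of $\mathrm P_\theta$-probability at most $5e^{-\delta\Lambda}$, we have $|X_t-jm|\le(2j+1)\delta m$, where $j$ is the number of jumps in $J$. This gives $|X_t-jm|\le m/5$ if $j\le N$, and $X_t\ge Nm-m/5$ if $j>N$.

Let $V^*(x)=\mathrm Ef(X_t)$. For $x\le Nm$,
$$V^*(x)=(e+o(1))\,e^{-\theta B}\,\mathrm P_\theta\{|X_t-x|\le m/5\}.$$
So there is $\gamma>0$, depending only on $N$, such that
$$V^*(jm)\ge2\gamma e^{-\theta B}\quad(1\le j\le N),\qquad
V^*\big((j+\tfrac12)m\big)\le15e^{-\theta B-\delta\Lambda}\quad(1\le j<N). \tag{5.2}$$

*The contradiction.* Put $\varepsilon=e^{-\theta B-\Lambda}$. Suppose that $\tau(c)\le t^{-k}$ and that $P(c,\cdot)$ is within total variation distance $\varepsilon$ of the distribution of $X_t$. Then $|V-V^*|\le\varepsilon$. Take $T=t^{-k}e^{2\theta B}$, so that $\tau(c)/T\le\varepsilon$ and $L=O(\Lambda^{2C})$. By (3.1) and (5.2),
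$$W(jm)\ge\gamma e^{-\theta B}/L-\varepsilon,\qquad
W\big((j+\tfrac12)m\big)\le\lambda:=17Le^{-\theta B-\delta\Lambda}.$$
Since $L^2e^{-\delta\Lambda}\to0$, the first bound exceeds $\lambda$ for large $\theta_0$, uniformly in $c$. Then $\{x:W>\lambda\}$ has at least $N$ components, contrary to the choice of $N$. The distance therefore exceeds $\varepsilon$, which proves (a).

In case (b), $m(\cdot)$ has a finite limit, so (5.1) holds for all large $\theta_0$. By continuity, $t$ takes all small values. Finally, $\theta B+\Lambda\le(N+2)r\theta$ and $t\le e^{-a\theta}$ for large $\theta$. Hence $\varepsilon\ge t^{k'}$ with $k'=(N+2)r/a$. ∎

**Corollary 5.1.** *Let $(X_t)$ be a Lévy process in $\mathbb R^d$ with $\mathrm Ee^{\theta|X_1|}<\infty$ for all $\theta$. Over any structure, a single rejection program can sample $X_t$ for every $t\in(0,1]$, from a suitable input and with bounded expected cost, if and only if the process has no jumps.*

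*Proof.* If there are jumps, apply Theorem 5.1(a) to a coordinate or its negative. If there are none, use the polar method for normal variables. ∎

### 5.2. A condition on the Laplace exponent

Without a set-up table, there is an obstruction for heavier tails as well.

**Proposition 5.1.** *Let $(X_t)$ be a subordinator with $\mathrm Ee^{-\theta X_t}=e^{-t\Phi(\theta)}$. Suppose that, for all large $t$, a rejection program with input $t$ samples $X_t$ at expected cost at most $e^{kt}$, where $k$ is fixed. Then $\Phi$ is definable on $(0,\infty)$ in the structure of the program.*

*Proof.* Apply Proposition 3.1 to $e^{-\theta\max(z,0)}$ with $T=e^{t^2}$. For each fixed $\theta$, (3.2) gives $\ln W=-t\Phi(\theta)+O(\ln t)$. Hence $\Phi(\theta)=-\lim_{t\to\infty}t^{-1}\ln W$, which is definable. ∎

For example, take the Lamperti-stable Lévy density $e^{\beta x}(e^x-1)^{-1-\alpha}$ from [3], with $0<\alpha<1$ and $\beta<1+\alpha$. The Taylor series $\sum\psi_nx^n$ of $e^{\beta x}[x/(e^x-1)]^{1+\alpha}$ has radius of convergence $2\pi$. By Watson's lemma, $\theta^{1-\alpha}\Phi'(\theta)$ has the divergent asymptotic expansion $\sum\psi_n\Gamma(n+1-\alpha)\theta^{-n}$. If a germ definable in $\mathbb R_{\mathrm{an},\exp}$ has an asymptotic power series in $1/\theta$, then that series converges [14, Section 5]. So no program over $\mathbb R_{\mathrm{an},\exp}$ as in Proposition 5.1 exists for this subordinator.

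## 6. Completely monotone Lévy densities

### 6.1. Description of the sampler

Every completely monotone Lévy density with infinite integral has the form $\int se^{-sx}\sigma(\mathrm ds)$, where $\sigma$ is an infinite measure on $(0,\infty)$ with $\int(1+s)^{-1}\sigma(\mathrm ds)<\infty$ (cf. [27]). Let $(X_t)$ be the driftless subordinator with this density. Define
$$\Phi(z)=\int\frac{z}{z+s}\,\sigma(\mathrm ds),\qquad
\Theta(z)=\int\arg(z+s)\,\sigma(\mathrm ds),\qquad
E_y(z)=\frac{\Phi(z)-y}{z},$$
for $y>0$ and $z\notin(-\infty,0]$. Thus $\Phi$ is the Laplace exponent, and the potential $\Theta$ is the imaginary part of a primitive of $\Phi(z)/z$.

**Theorem 6.1.** *For each $y>0$, the function $E_y$ maps $D_y=\{z\in\mathbb C_+:\operatorname{Im}E_y(z)>0\}$ bijectively onto $\mathbb C_+$. Let $\omega_y$ be its inverse. Then*
$$F_y(x)=\frac1{\pi y}\lim_{\varepsilon\downarrow0}\big[\operatorname{Im}\Phi(z)+y\arg z-\Theta(z)\big]_{z=\omega_y(x+i\varepsilon)} \tag{6.1}$$
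*is a continuous distribution function, and Algorithm 6.1 samples $X_t$ for every $t>0$. If $\Theta$ is definable on $\mathbb C_+$ in a structure containing $\mathbb R_{\mathrm{an},\exp}$, then the algorithm is a loop-free program over that structure, with input $t$.*

**Algorithm 6.1.**

1. Draw independent $U_1,U_2,U_3\sim\mathrm{Unif}(0,1)$. Set $y=-\ln(U_1U_2)/t$.
2. Return $t\inf\{x:F_y(x)\ge U_3\}$.

*Remark.* The equation $E_y(z)=x$ is a form of the Marchenko–Pastur equation [25], and the conformal argument below is of the type used by Biane [1]. For stable laws, the mixture is the factorization through free stable laws in [18]. A related positivity property of the transition densities follows from Kendall's identity [2]. Step 2 is a bounded computation in the sense of Section 2.2; we make no claim about its practical speed.

### 6.2. Justification

Let $Q(z)=\int|z|^2|z+s|^{-2}\sigma(\mathrm ds)$. Direct calculation gives
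$$\operatorname{Im}E_y(z)=\frac{(y-Q(z))\operatorname{Im}z}{|z|^2}, \tag{6.2}$$
$$E_y(z)-E_y(z')=\Big(\frac1{z'}-\frac1z\Big)\Big[y-\int\frac{zz'\,\sigma(\mathrm ds)}{(z+s)(z'+s)}\Big].$$
So $D_y=\{z\in\mathbb C_+:Q(z)<y\}$. This set is nonempty, because $Q(iv)\to0$ as $v\downarrow0$. It is bounded, because $Q(z)\ge\sigma((0,|z|])/4$.

By the Cauchy–Schwarz inequality, the bracket above has modulus at least $y-\sqrt{Q(z)Q(z')}$. Hence $E_y$ is injective on $D_y$, and $|E_y(z)|\to\infty$ as $z\to0$ in $D_y$. At every other boundary point, $\operatorname{Im}E_y\to0$ by (6.2). The image of $D_y$ is therefore both open and closed in $\mathbb C_+$, and equals $\mathbb C_+$.

On the interval $\{z>0:\Phi(z)<y\}$, we have $Q\le\Phi<y$ and $E_y'(z)=(y-Q(z))/z^2>0$. There $E_y$ increases from $-\infty$ to 0. Thus $\omega_y$ extends analytically across $(-\infty,0)$ with positive values. As $x\to-\infty$, we have $\omega_y(x)\to0$ and $-x\omega_y(x)=y-\Phi(\omega_y(x))\to y$. By the representation of Stieltjes functions [27, Chapter 7],
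$$\omega_y(x)=y\int\frac{\mu_y(\mathrm d\xi)}{\xi-x} \tag{6.3}$$
for a probability measure $\mu_y$ on $[0,\infty)$. It has no atoms, since $\omega_y$ is bounded.

Differentiating $\Phi(\omega_y)-y=x\omega_y$ gives $(\Phi'(\omega_y)-x)\omega_y'=\omega_y$. It follows that the bracket in (6.1), evaluated at $z=\omega_y(x)$ for $x\in\mathbb C_+$, is the imaginary part of a primitive of $\omega_y$. By (6.3), so is $-y\int\arg(\xi-x)\mu_y(\mathrm d\xi)$. Both vanish on the negative axis, so they coincide. Letting $x$ approach the real axis shows that $F_y$ is the distribution function of $\mu_y$.

Next, fix $\theta>0$. For $c,y>0$, put
$$z=\omega_y\Big(-\frac{c+y}\theta\Big)=\theta y\int\frac{\mu_y(\mathrm d\xi)}{c+y+\theta\xi}. \tag{6.4}$$
Then $\theta\Phi(z)+cz=y(\theta-z)$, so $z$ increases from 0 to $\theta$ as $y$ runs through $(0,\infty)$. With $\Delta=\theta\Phi'(z)+c+y$, implicit differentiation gives $\partial_yz=(\theta-z)/\Delta$ and $\partial_cz=-z/\Delta$. Hence $\partial_cz=-\partial_y[H(z)]$, where $H'(z)=z/(\theta-z)$. Differentiating in $c$ once more,
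$$\partial_c^2z=\partial_y\frac{z^2}{(\theta-z)\Delta}=\partial_y\frac{z^2}{\theta\,[c+\Phi(z)+(\theta-z)\Phi'(z)]}.$$
Integrate over $y$, and compute the left hand side from (6.4). The result is
$$\int_0^\infty\!\!\int\frac{2y\,\mu_y(\mathrm d\xi)}{(c+y+\theta\xi)^3}\,\mathrm dy=\frac1{c+\Phi(\theta)}.$$
The two sides are the Laplace transforms in $t$, at the point $c$, of the two sides of
$$\int_0^\infty t^2ye^{-ty}\int e^{-\theta t\xi}\mu_y(\mathrm d\xi)\,\mathrm dy=e^{-t\Phi(\theta)}.$$
By uniqueness and continuity, this identity holds for all $t>0$. The variable $y$ in step 1 has density $t^2ye^{-ty}$, so the output is distributed as $X_t$.

Finally, $\Phi(z)=z(\partial_v\Theta+i\partial_u\Theta)$ for $z=u+iv$. If $\Theta$ is definable, then so are $\Phi$, $\omega_y$, $F_y$ and the quantile function of $F_y$, jointly in $y$. ∎

### 6.3. Examples

If $\sigma$ has a globally subanalytic density, then $\Theta$ is an integral of a globally subanalytic function, and is definable in $\mathbb R_{\mathrm{an},\exp}$ by [5]. This includes the Gamma process, for which $\sigma(\mathrm ds)=\mathbf 1\{s>1\}\,\mathrm ds/s$.

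For the tempered stable exponent $\Phi(z)=(1+z)^\alpha-1$, with $0<\alpha<1$ fixed, integrate $\Phi(z)/z$ term by term. Near $-1$, a primitive has the form $(1+z)^{1+\alpha}A_1(z)+A_2(z)$. Near $\infty$, it has the form $z^\alpha A_3(1/z)-\ln z$ plus a constant. Here the $A_i$ are analytic. Near every other point of the closed upper half-plane, the primitive continues analytically. By compactness, $\Theta$ is definable in $\mathbb R_{\mathrm{an},\exp}$.

Thus the subordinator with Lévy density $x^{-1-\alpha}e^{-x^p}$ has a loop-free sampler for all $t$ when $p=1$. When $p>1$, Theorem 5.1 shows that it has no rejection program of bounded expected cost for all small $t$, over any structure.

## 7. Expansion of definable germs

It remains to prove Proposition 4.1. The construction by successive exponential extensions follows [13, 14]. Analytic continuation of these germs is studied in general by Kaiser and Speissegger [20]. We give a direct proof of what is needed.

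### 7.1. Monomials

Let $\mathcal H$ be the field of germs definable in $\mathbb R_{\mathrm{an},\exp}$. It is stable under differentiation, and each of its elements has a limit in $[-\infty,\infty]$. Call a germ *small* if its limit is 0.

Call a subfield $K\supset\mathbb R$ of $\mathcal H$ *closed* if it is stable under all globally subanalytic functions. A closed field contains the rational powers of its positive elements, the convergent power series in its small elements, and the exponentials of its bounded elements. By Section 2.2, a closed field that contains $\theta$ and is stable under exp and ln equals $\mathcal H$. For a set $Y$ of positive germs, $K\langle Y\rangle$ denotes the closed field generated by $K$ and $Y$. It consists of the values of globally subanalytic functions at elements of $K\cup Y$.

A *monomial* is a product $cy_1^{q_1}\cdots y_n^{q_n}$, with $c\in K$, distinct $y_i\in Y$ and rational $q_i$. Call $Y$ *independent over* $K$ if no monomial with some $q_i\ne0$ has a finite nonzero limit.

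**Lemma 7.1.** *If $K$ is closed and $Y$ is independent over $K$, then every nonzero $f\in K\langle Y\rangle$ has the form*
$$f=m\,A(m_1,\dots,m_l), \tag{7.1}$$
*where $m$ is a monomial, the $m_i$ are small monomials, and $A$ is a convergent power series with $A(0)\ne0$.*

*Proof.* We use the preparation theorem of Lion and Rolin [24]; see also [5]. For a globally subanalytic function $F(x,y)$ with $y\in\mathbb R$, it gives a finite globally subanalytic partition of the domain. Each piece either lies in the graph of a globally subanalytic function of $x$, or on it
$$F=b(x)|y-\xi(x)|^q\,u\big(b_1(x)|y-\xi(x)|^{q_1},\dots,b_l(x)|y-\xi(x)|^{q_l}\big).$$
Here $b$, $b_i$ and $\xi$ are globally subanalytic, the exponents are rational, and the arguments of $u$ are bounded. The function $u$ is analytic and positive near the closure of their range.

First let $Y=\{y\}$, and write $f=F(x,y)$ with $x$ a tuple from $K$. The germ $(x,y)$ lies in one piece. This piece is not of the first kind, since $y\notin K$. By independence, one of $y$ and $\xi(x)$ is negligible relative to the other. So $|y-\xi(x)|$ is a monomial times $1+m'$, with $m'$ a small monomial. Also by independence, a bounded monomial is a real number plus a small monomial. Expanding $u$ at the limit of its arguments gives (7.1).

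In general, $f$ involves finitely many $y_i$. If the lemma holds for $y_1,\dots,y_{n-1}$, then $y_n$ is independent over $K\langle y_1,\dots,y_{n-1}\rangle$. Apply the first case over that field, and substitute (7.1) for the coefficients. ∎

By (7.1), $K\langle Y\rangle$ is stable under differentiation, or under ln, as soon as it contains the derivatives, or the logarithms, of the positive monomials.

### 7.2. The field $\mathcal F$

Call a closed field $K$ *admissible* if

1. it contains $\theta$ and is stable under differentiation and ln;
2. $\ln|f|=o(\theta)$ for every nonzero $f\in K$;
3. every $f\in K$ extends holomorphically to some $\Omega_R$, and if $f$ is small, its extension tends to 0 as $|z|\to\infty$ in $\Omega_R$.

Let $\ell_0=\theta$ and $\ell_{j+1}=\ln\ell_j$. These germs are independent over $\mathbb R$, and their monomials satisfy $|m(z)|\sim|m(|z|)|$ in $\Omega_R$. By Lemma 7.1, $\mathbb R\langle\ell_0,\ell_1,\dots\rangle$ is admissible. By Zorn's lemma, there is a maximal admissible field $\mathcal F$. It satisfies (b) of Proposition 4.1. It also satisfies (c), by property 3 applied to $f/\theta^{N+1}$.

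**Lemma 7.2.** *If $G\in\mathcal F$, $G\to+\infty$ and $G=o(\theta)$, then $\operatorname{Re}G(z)\to+\infty$ as $|z|\to\infty$ in $\Omega_R$.*

*Proof.* The germ $\eta=\theta G'/G\in\mathcal F$ has a limit $\beta$, and the growth of $G$ forces $0\le\beta\le1$. By property 3, $\eta(z)\to\beta$ in $\Omega_R$. For $z=\rho e^{i\phi}$,
$$\ln G(z)=\ln G(\rho)+i\int_0^\phi\eta(\rho e^{i\psi})\,\mathrm d\psi. \tag{7.2}$$
Hence $|G(z)|\sim G(\rho)$ and $\arg G(z)=\beta\phi+o(1)$. This proves the lemma if $\beta<1$.

Let $\beta=1$, and put $\epsilon=1-\eta=\theta\,(\ln(\theta/G))'$. Since $\theta/G\to\infty$, the germ $\epsilon$ is positive and $\int^\infty\epsilon(\theta)\,\mathrm d\theta/\theta=\infty$. As $\epsilon$ is also small, the limit of $\theta\epsilon'/\epsilon$ must be 0. It follows that $\epsilon(\rho)\ge\rho^{-1/4}$ for large $\rho$. The analogue of (7.2) for $\epsilon$ gives $\epsilon(\rho e^{i\psi})\sim\epsilon(\rho)$ uniformly. Therefore, for large $\rho$,
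$$|\arg G(z)|\le\big(\pi/2+\rho^{-1/2}\big)\big(1-\epsilon(\rho)/2\big)\le\pi/2-\epsilon(\rho)/2.$$
Since $\beta=1$, we have $G(\rho)\ge\rho^{1/2}$ for large $\rho$. So $\operatorname{Re}G(z)$ is at least a positive multiple of $\rho^{1/4}$. ∎

**Lemma 7.3.** *If $g\in\mathcal F$ and $g=o(\theta)$, then $e^g\in\mathcal F$.*

*Proof.* Suppose $y=e^g\notin\mathcal F$. A nonzero monomial $cy^q$ equals $\pm e^G$, where $G=\ln|c|+qg$ belongs to $\mathcal F$ and is $o(\theta)$. If $q\ne0$ and $G$ were bounded, then $e^G$, and hence $y$, would belong to $\mathcal F$. So $y$ is independent over $\mathcal F$.

Every monomial extends holomorphically to some $\Omega_R$. The small ones tend to 0 there, by Lemma 7.2 applied to $-G$. By (7.1), $\mathcal F\langle y\rangle$ is admissible, which contradicts maximality. ∎

### 7.3. Proof of Proposition 4.1(a)

Consider the closed fields $K$ that contain $\mathcal F$ and every $e^{a\theta}$ with $a\in\mathbb R$, are stable under ln, and have the property that every exponentially bounded element has an expansion as in (a).

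Such a field exists. Let $\mathcal B$ be a basis of $\mathbb R$ over $\mathbb Q$. By (b), the set $\{e^{b\theta}:b\in\mathcal B\}$ is independent over $\mathcal F$. Its monomials are the germs $ce^{a\theta}$ with $c\in\mathcal F$, and a small one either belongs to $\mathcal F$ or has $a<0$. In (7.1), expand $A$ in the variables of the second kind, to an order so high that $m$ times the remainder tends to 0. The coefficients belong to $\mathcal F$, and terms with negative exponents tend to 0. This is the required expansion. Stability under ln follows from (7.1).

By Zorn's lemma, there is a maximal field $K$ with these properties. It suffices to show that $K$ is stable under exp, for then $K=\mathcal H$. Suppose $g\in K$ and $y=e^g\notin K$. For nonzero $c\in K$ and nonzero rational $q$, put $G=\ln|c|+qg\in K$. We claim that $|G|/\theta\to\infty$.

If not, then $G=O(\theta)$. By (b), its expansion has no positive exponent, so
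$$G=a\theta+f+\zeta,$$
where $a\in\mathbb R$, $f\in\mathcal F$ is $o(\theta)$, and $\zeta\in K$ is small. By Lemma 7.3, $e^G=e^{a\theta}e^fe^\zeta\in K$. This gives $y\in K$, a contradiction.

Thus $y$ is independent over $K$, and every nonzero monomial $cy^q$ with $q\ne0$ grows or decays faster than every exponential. Let $f\in K\langle y\rangle$ be nonzero and exponentially bounded, and write it as in (7.1). If $m$ involves $y$, then $f=o(1)$. Otherwise $m\in K$, and replacing by 0 the $m_i$ that involve $y$ changes $f$ by $o(1)$ and produces an element of $K$. In both cases $f$ has an expansion as in (a). Since $K\langle y\rangle$ is also stable under ln, this contradicts the maximality of $K$. The proof of Proposition 4.1, and with it that of Theorem 4.1, is complete. ∎
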